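\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newtheorem{defin}{Definition}[section]
\newtheorem{theorem}[defin]{Theorem}
\newtheorem{proposition}[defin]{Proposition}
\newtheorem{lemma}[defin]{Lemma}
\newtheorem{remark}[defin]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\he}{\hat{\mathbf e}}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bff}{\mathbf f}
\newcommand{\bF}{\mathbf F}
\newcommand{\bn}{\mathbf n}
\newcommand{\bs}{\mathbf s}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\sn}{\mathsf s}
\newcommand{\cn}{\mathsf c}
\newcommand{\de}{\mathrm d}

\title[The nearly straight $2$-link swimmer]{The nearly straight $2$-link swimmer in three dimensions:\\ eighth-order controllability and sharp cost bounds}
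\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The cost of steering the three-dimensional $2$-link swimmer of Marchello, Morandotti, Shum, and Zoppello is studied near its straight shape.
Consider any smooth driftless swimmer whose two shape variables transform as a bending vector under the rotations and reflections that fix an axis.
It is shown that a stroke of length $\Lambda$, based at the straight shape and restoring the direction of the axis, advances the swimmer along that axis by $O(\Lambda^8)$.
The $2$-link swimmer with equal links attains this exponent for all drag coefficients $0<C_\parallel<C_\perp$ and $C_\tau>0$.
Its minimal time and minimal power for a fixed axial translation inside a corridor of small width $\varepsilon$ (a constraint, with no wall effects) have orders $\varepsilon^{-6}$ and $\varepsilon^{-10}$, and no swimmer of the class has better exponents.
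When its bending angle is at most $a$ and its angular rates are at most $1$, its top speed is asymptotic to an explicit multiple of $a^5$ as $a\to0$.
No choice of lengths improves this last exponent if $C_\perp/C_\parallel\leqslant(23+\sqrt{385})/6$.
For every larger drag ratio, with at most one exception, exactly one ratio of the lengths gives a speed of order $a^3$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

A small periodic deformation usually propels a swimmer at low Reynolds number by an amount that is quadratic in the amplitude.
Taylor \cite{Taylor} found this law for a waving sheet, and Shapere and Wilczek \cite{SW} explained it through the curvature of a connection on the space of shapes.
Purcell's planar $3$-link swimmer \cite{Purcell} obeys it: at the straight shape, the first Lie bracket of the control vector fields is a translation along the body \cite{BKS,GMZ}.
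The optimisation of small strokes for chains of links rests on this fact \cite{ADGOW,GMZ}.

Marchello, Morandotti, Shum, and Zoppello \cite{MMSZ} showed that two links suffice in three dimensions, provided that the joint has two angular degrees of freedom and that one link resists spinning about its own axis.
They prove controllability for almost every choice of the parameters, by computing Lie brackets with the links at a right angle.
They extend the result to $N$ links, using only the two angles of one link, and they discuss the controls that minimise time or power.
These results are qualitative. They leave open whether two links can perform comparably to three, and we know of no estimate of the optimal costs in the literature.

We show that near the straight shape they cannot, and we find the exact orders.
The obstruction comes from symmetry and does not depend on the hydrodynamic model.
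It applies to every \emph{axially equivariant} swimmer (Definition~\ref{def:swimmer}), that is, to every smooth driftless swimmer whose shape is a bending vector and which has no preferred direction of bending and no handedness.
The main results are the following.
\begin{itemize}
\item[(a)] A stroke of length $\Lambda$, based at the straight shape and restoring the direction of the axis, advances any such swimmer along its axis by $O(\Lambda^8)$ (Theorem~\ref{th:eight}).
For the $2$-link swimmer with equal links, tilting, moving sideways, and moving forward occur exactly at orders $3$, $5$, and $8$ (Theorem~\ref{th:contr}).
\item[(b)] To cover a fixed axial distance in a corridor of small width $\varepsilon$, any such swimmer needs time $\gtrsim\varepsilon^{-6}$ at bounded angular rates, and power $\gtrsim\varepsilon^{-10}$ in a fixed time.
The $2$-link swimmer with equal links attains both orders.
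Theorem~\ref{th:corridor} gives matching bounds for all distances at once.
\item[(c)] If only the bending angle is constrained, by a small number $a$, and the angular rates are at most $1$, then the $2$-link swimmer with links of length $L$ has top speed
\[
\Big(c_*\frac{Lk(5-2k)}{640}+o(1)\Big)a^5,\qquad k=1-\frac{C_\parallel}{C_\perp},\quad c_*=0.1309\ldots
\]
Unequal links can improve the exponent only if $C_\perp/C_\parallel>(23+\sqrt{385})/6\approx7.10$ (Theorem~\ref{th:speed}).
For slender rods in a Newtonian fluid this ratio is at most about $2$.
\end{itemize}
The statements on the $2$-link swimmer hold for all $0<C_\parallel<C_\perp$ and $C_\tau>0$, with constants that depend on these coefficients and on the lengths.

\smallskip

The mechanism is as follows.
At each instant, consider the line that the swimmer would occupy if it straightened its joint.
Mirror symmetry forces the points of this line to move at right angles to it, so the swimmer can advance only by combining tilts with sideways steps.
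Both are of third order at best.
Moreover, a third-order tilt and a third-order sideways step add up to a rotation about a point of the line, and that point moves only at fifth order.
This gives $8=3+5$.

Several ingredients come from earlier work.
The language of connections is that of \cite{SW}.
Montgomery \cite{Montgomery} used the symmetry of two jointed bodies of revolution to simplify the $SO(3)$ connection of the Kane--Scher falling cat \cite{KS}, and Proposition~\ref{prop:normal} is an $SE(3)$ counterpart of that reduction.
Reflections have been used to cancel unwanted motions of Purcell's swimmer \cite{AR,BKS} and to restrict the propulsion of rigid V-shaped bodies \cite{Sachs}.
The benefit of choosing the tracked point well is stressed in \cite{HC}, and the cost of following a curve within a thin tube is studied for general nonholonomic systems in \cite{JeanC}.

\smallskip

Section~\ref{sec:dyn} reduces the dynamics to three functions of the bending angle and computes them for equal links.
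Section~\ref{sec:contr} proves the eighth-order bound and its sharpness.
Unequal links and longer chains are treated in Section~\ref{sec:N}, time and power in Section~\ref{sec:opt}, and open questions in Section~\ref{sec:concl}.

\section{Dynamics of axially equivariant swimmers}\label{sec:dyn}

Let $E_i,P_i\in\mathfrak{se}(3)$ generate the rotations about $\he_i$ and the translations along $\he_i$.
Let $Z_\vartheta\coloneqq\exp(\vartheta E_3)$, and let $M_i$ be the reflection that reverses the $i$-th coordinate.
The position and orientation of the swimmer form a rigid motion $g_t=(\bx_t,R_t)\in SE(3)$.
Its shape is a \emph{bending vector}
\[
\bs=(s_1,s_2,0)=r(\cos\vartheta,\sin\vartheta,0),\qquad |r|\leqslant\bar r,
\]
where $r$ may have either sign. The shape $\bs=0$ is called \emph{straight}.

\begin{defin}\label{def:swimmer}
An \emph{axially equivariant swimmer} is a control system
\[
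\dot g=g\,\cA(\bs)[\dot\bs],
\]
where $\cA$ is a smooth $\mathfrak{se}(3)$-valued one-form on the disc $\{|\bs|\leqslant\bar r\}$ such that
\begin{equation}\label{eq:equiv}
\cA(Q\bs)[Q\bv]=Q\,\cA(\bs)[\bv]\,Q^{-1}\qquad\text{for all $Q\in O(3)$ with $Q\he_3=\he_3$.}
\end{equation}
\end{defin}

The symmetry acts on the shape variables. Swimmers all of whose shapes are bodies of revolution are a different class.

In the \emph{$2$-link swimmer} of \cite{MMSZ}, links of lengths $\ell_1,\ell_2$ leave the hinge $\bx_t$ in the directions
\[
\be^{(1)}=R\he_3,\qquad \be^{(2)}=R(\sin r\cos\vartheta,\sin r\sin\vartheta,-\cos r).
\]
Thus $r=\pi-\varphi$ in the notation of \cite{MMSZ}, and we may take any $\bar r<\pi$.
A point of link $i$ with velocity $\bv$ carries the force density $[(C_\parallel-C_\perp)\be^{(i)}\otimes\be^{(i)}+C_\perp I]\bv$.
Link $1$, with angular velocity $\boldsymbol\omega$, also carries the torque density $C_\tau(\be^{(1)}\otimes\be^{(1)})\boldsymbol\omega$.
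Throughout, $0<C_\parallel<C_\perp$ and $C_\tau>0$.
The total force and torque vanish.
Since the resistance matrix is positive definite, this determines a one-form $\cA$ that is analytic in $\bs$.
The drag laws commute with all isometries, so \eqref{eq:equiv} holds.

A \emph{stroke} is a Lipschitz curve $\bs\colon[0,t_f]\to\{|\bs|\leqslant\bar r\}$ with $\bs_0=\bs_{t_f}=0$.
Its \emph{amplitude} is $\max|\bs_t|$, its \emph{length} is $\int|\dot\bs|\,\de t$, and its \emph{effect} is $g_{t_f}$, where $g_0=I$.
Concatenating strokes multiplies their effects, and running a stroke backwards inverts its effect.
A stroke is \emph{rate-limited} if it is given by Lipschitz functions $r,\vartheta$ with $|\dot r|,|\dot\vartheta|\leqslant1$ and $\vartheta_0=\vartheta_{t_f}=0$.
These are box constraints on the controls of \cite{MMSZ}.
Unless stated otherwise, the constants $c,C>0$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on the swimmer.

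Set $A(r)\coloneqq\cA(r\he_1)[\he_1]$ and $B(r)\coloneqq r\cA(r\he_1)[\he_2]$.
The motion $\sigma(r)$ caused by bending with $\vartheta=0$ solves $\sigma'=\sigma A$, $\sigma(0)=I$.
We remove this motion by a change of frame.

\begin{proposition}\label{prop:normal}
For every axially equivariant swimmer, $h\coloneqq gZ_\vartheta\sigma(r)^{-1}$ satisfies
\begin{equation}\label{eq:normal}
\dot h=h\,\xi(r)\dot\vartheta,\qquad \xi(r)=\kappa(r)E_3+\alpha(r)E_1+\beta(r)P_2.
\end{equation}
The smooth function $\kappa$ is even, the smooth functions $\alpha,\beta$ are odd, and
\[
\kappa=1+\kappa_2r^2+\kappa_4r^4+\cdots,\quad \alpha=\alpha_3r^3+\alpha_5r^5+\cdots,\quad \beta=\beta_3r^3+\beta_5r^5+\cdots
\]
in the sense of Taylor expansions.
\end{proposition}

\begin{proof}
By \eqref{eq:equiv}, $\cA(\bs)[\dot\bs]=Z_\vartheta(A\dot r+B\dot\vartheta)Z_{-\vartheta}$.
Differentiating $gZ_\vartheta=h\sigma$ gives $\dot h=h\xi\dot\vartheta$ with $\xi=\sigma(B+E_3)\sigma^{-1}$.

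Conjugation by $M_2$ fixes $A$, hence $\sigma$, and reverses $B$ and $E_3$.
It therefore reverses $\xi$, which means that $\xi\in\operatorname{span}\{E_3,E_1,P_2\}$.

Conjugation by $Z_\pi$ sends $A(r)$ to $-A(-r)$ and $B(r)$ to $B(-r)$.
Hence it sends $\sigma(r)$ to $\sigma(-r)$ and $\xi(r)$ to $\xi(-r)$. This gives the parities.

Finally, $\xi(0)=E_3$.
Differentiating \eqref{eq:equiv} at $\bs=0$ along $Q=Z_\vartheta$ gives $B'(0)=[E_3,A(0)]$, so $\xi'(0)=[A(0),E_3]+B'(0)=0$.
\end{proof}

We also need a version of \eqref{eq:normal} that does not use polar coordinates.
The motion $\Sigma(\bs)\coloneqq Z_\vartheta\sigma(r)Z_{-\vartheta}$ is produced by the segment from $0$ to $\bs$, so it is smooth in $\bs$.
The frame $\bar g\coloneqq g\Sigma(\bs)^{-1}=hZ_{-\vartheta}$ equals $g$ when $\bs=0$, and
\begin{equation}\label{eq:cart}
\bar g^{-1}\dot{\bar g}=\Big[\frac{\kappa-1}{r^2}E_3+\frac{\alpha}{r^3}(s_1E_1+s_2E_2)+\frac{\beta}{r^3}(s_1P_2-s_2P_1)\Big]\varpi,
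\end{equation}
where $\varpi\coloneqq s_1\dot s_2-s_2\dot s_1=r^2\dot\vartheta$.
The three quotients are smooth and even in $r$, hence smooth in $\bs$.
Thus \eqref{eq:cart} is an identity of smooth one-forms, valid along every stroke.

For $z\in\R$ let $\by^z\coloneqq\bar g(z\he_3)=\by^0+z\bn$.
These points form the line described in the Introduction, and $\bn$ is its unit direction.
If $H$ is the rotation part of $h$, then \eqref{eq:normal} gives
\begin{equation}\label{eq:line}
\dot\bn=-\alpha(r)\dot\vartheta\,H\he_2,\qquad
\dot\by^z=\big(\beta(r)-z\alpha(r)\big)\dot\vartheta\,H\he_2,\qquad
\dot\by^z\cdot\bn=0.
\end{equation}
By \eqref{eq:cart}, both derivatives vanish almost everywhere on $\{\bs_t=0\}$.

Define the \emph{pivot} $z_*\he_3$ by $z_*\coloneqq\beta_3/\alpha_3$ if $\alpha_3\neq0$, and by $z_*\coloneqq0$ otherwise.
Put $\beta_*\coloneqq\beta-z_*\alpha$. If $\alpha_3\neq0$, then
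\[
\beta_*(r)=\lambda r^5+O(r^7),\qquad \lambda\coloneqq\beta_5-z_*\alpha_5.
\]

\begin{defin}\label{def:regular}
An axially equivariant swimmer is \emph{regular} if $\alpha_3\neq0$, $\lambda\neq0$, and $(\kappa_2,\kappa_4)\neq(0,0)$.
In that case we set $j\coloneqq2$ if $\kappa_2\neq0$, and $j\coloneqq4$ otherwise.
\end{defin}

\begin{proposition}\label{prop:equal}
The $2$-link swimmer with $\ell_1=\ell_2=L$ is regular. With $k\coloneqq1-C_\parallel/C_\perp$,
\begin{equation}\label{eq:constants}
\alpha_3=\frac1{32},\qquad z_*=\frac{2Lk}{3},\qquad \lambda=-\frac{Lk(5-2k)}{640}.
\end{equation}
Moreover, $j=2$ unless $3C_\tau=C_\perp L^2$.
\end{proposition}

\begin{proof}
Write $\sn=\sin(r/2)$, $\cn=\cos(r/2)$, and
\[
\nu\coloneqq\frac{2C_\perp L^2}{3C_\tau},\qquad D\coloneqq4\cn^4+\sn^4+\nu\,\sn^2\cn^2.
\]
The vector fields in \cite[(2.13), (2.14)]{MMSZ}, evaluated at $\vartheta=0$ and $\varphi=\pi-r$, give
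\begin{align*}
A&=\tfrac12E_2-\frac{L\cn}{4(1-k\sn^2)}(\cn P_1+\sn P_3),\\
B+E_3&=\frac1D\Big[\sn\cn(\sn^2-4\cn^2)E_1+(4\cn^4+\sn^4)E_3-2L\sn\cn^3P_2\Big].
\end{align*}
The first formula integrates to
\[
\sigma(r)=\exp(-\zeta P_1)\exp(rE_2/2),\qquad \zeta\coloneqq\frac L2\int_0^{\sn}\frac{\de u}{1-ku^2}.
\]
The rotation $\exp(rE_2/2)$ sends $(v_1,0,v_3)$ to $(\cn v_1+\sn v_3,0,\cn v_3-\sn v_1)$.
Conjugation by the translation then adds $\kappa\zeta$ to the coefficient of $P_2$. Therefore
\begin{equation}\label{eq:explicit}
\kappa=\frac{4\cn^3}{D},\qquad \alpha=\frac{\sn^3}{D},\qquad
\beta=\frac{2L\cn^3}{D}\int_0^{\sn}\frac{ku^2}{1-ku^2}\,\de u.
\end{equation}
Consequently
\[
\alpha=\frac{\sn^3}4+O(\sn^5),\qquad \frac\beta\alpha=\frac{2Lk}3-\frac{Lk(5-2k)}5\,\sn^2+O(\sn^4).
\]
This proves \eqref{eq:constants}, and $\lambda\neq0$ because $0<k<1$.
Finally, $\kappa=1+\frac{2-\nu}4\sn^2+O(\sn^4)$, and if $\nu=2$ then $\kappa=1-\frac38\sn^4+O(\sn^6)$.
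\end{proof}

\section{Controllability}\label{sec:contr}

\subsection{Preliminaries}

Consider a smooth system $\dot x=u_1X_1(x)+u_2X_2(x)$ near $0\in\R^n$.
Let $\Delta^m$ be the span at $0$ of the Lie brackets of $X_1,X_2$ of length at most $m$.
The fields are \emph{bracket generating} at $0$ if $\Delta^m=\R^n$ for some $m$.
The least such $m$ is the \emph{degree of nonholonomy}, and $(\dim\Delta^1,\ldots,\dim\Delta^m)$ is the \emph{growth vector}.
Let $\operatorname{dist}(x)$ be the infimum of $\int|u|\,\de t$ over the controls that steer $0$ to $x$.

Coordinates $x_i$ with positive integer weights $w_i$ are \emph{privileged} if $\Delta^m=\operatorname{span}\{\partial_i:w_i\leqslant m\}$ for all $m$, and every derivative of $x_i$ along fewer than $w_i$ of the fields vanishes at $0$.
We use the following result; see \cite{Bellaiche} and \cite[Theorem~2.3 and Section~3.4]{Jean}.

\begin{theorem}[Ball-Box Theorem]\label{th:bb}
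If the degree of nonholonomy at $0$ is $m$, then $\operatorname{dist}(x)\leqslant C|x|^{1/m}$ near $0$.
In privileged coordinates, $\operatorname{dist}(x)\asymp\sum_i|x_i|^{1/w_i}$ near $0$.
\end{theorem}

The next criterion is standard. Given weights, assign to the monomial field $x_1^{m_1}\cdots x_n^{m_n}\partial_i$ the degree $\sum_lm_lw_l-w_i$.

\begin{lemma}\label{lem:priv}
Suppose that the Taylor series of $X_1,X_2$ contain only monomials of degree at least $-1$, and that their parts $\hat X_1,\hat X_2$ of degree $-1$ are bracket generating at $0$.
Then the coordinates are privileged.
\end{lemma}

\begin{proof}
A bracket of length $m$ contains only monomials of degree at least $-m$, so $\Delta^m\subset\operatorname{span}\{\partial_i:w_i\leqslant m\}$.
Its part of degree $-m$ is the same bracket of $\hat X_1,\hat X_2$, whose value at $0$ lies in $\operatorname{span}\{\partial_i:w_i=m\}$.
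By hypothesis these values span that space, and the reverse inclusion follows by induction on $m$.
Each field lowers the weight of a monomial by at most $1$, which gives the condition on derivatives.
\end{proof}

\subsection{The eighth-order theorem}

In this subsection the controls are $\dot s_1$ and $\dot s_2$, and the state is $(g,\bs)$.
For a stroke of amplitude $a$ and length $\Lambda$, put
\[
\cI_m\coloneqq\int_0^{t_f}|\bs|^{m-2}|\varpi|\,\de t=\int_{\{\bs_t\neq0\}}|r|^m|\dot\vartheta|\,\de t,\qquad m=3,5.
\]
Then
\begin{equation}\label{eq:Im}
\begin{aligned}
&\cI_m\leqslant a^{m-1}\Lambda,&&a\leqslant\Lambda&&\text{for every stroke,}\\
&\cI_m\leqslant a^mt_f,&&a\leqslant t_f&&\text{for rate-limited strokes.}
\end{aligned}
\end{equation}

\begin{theorem}[Lower bound]\label{th:eight}
For every axially equivariant swimmer and every stroke, the displacement $d$ of the pivot in the direction $\he_3$ satisfies
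\begin{equation}\label{eq:eight}
|d|\leqslant C\,\cI_3\,\cI_5\leqslant Ca^6\Lambda^2\leqslant C\Lambda^8.
\end{equation}
If $R_{t_f}\he_3=\he_3$, then $d$ is the axial displacement of every point of the swimmer.
If the system is bracket generating at the straight shape, its degree of nonholonomy there is at least $8$.
\end{theorem}

\begin{proof}
Since $\bn_0=\he_3$ and $\dot\by^{z_*}\cdot\bn=0$,
\[
|d|=\Big|\int_0^{t_f}\dot\by^{z_*}\cdot(\bn_0-\bn_t)\,\de t\Big|
\leqslant\int_0^{t_f}|\dot\by^{z_*}|\,\de t\int_0^{t_f}|\dot\bn|\,\de t.
\]
If $\alpha_3\neq0$, then $|\beta_*|\leqslant C|r|^5$ and $|\alpha|\leqslant C|r|^3$.
If $\alpha_3=0$, then $|\beta_*|\leqslant C|r|^3$ and $|\alpha|\leqslant C|r|^5$.
In both cases \eqref{eq:line} and \eqref{eq:Im} give \eqref{eq:eight}.

A rigid motion whose rotation part fixes $\he_3$ changes all third coordinates by the same amount, which proves the second claim.
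If the degree of nonholonomy is $m$, Theorem~\ref{th:bb} realises small translations by $d\he_3$ with length $O(|d|^{1/m})$. Hence $m\geqslant8$.
\end{proof}

The exponent $8$ is optimal. In fact, the cost of every small rigid motion can be determined.

\begin{theorem}[Sharpness]\label{th:contr}
Consider a regular swimmer, for instance the $2$-link swimmer with equal links.
Let $\gamma\in SE(3)$ be close to the identity, with rotation part $\exp(\sum_i\phi_iE_i)$, and let $\by\coloneqq\gamma(z_*\he_3)-z_*\he_3$.
The infimum $\Lambda(\gamma)$ of the lengths of the strokes with effect $\gamma$ satisfies
\[
\Lambda(\gamma)\asymp|\phi_3|^{1/j}+\big(|\phi_1|+|\phi_2|\big)^{1/3}+\big(|y_1|+|y_2|\big)^{1/5}+|y_3|^{1/8}.
\]
The growth vector at the straight shape is $(2,3,5,5,7,7,7,8)$ if $j=2$, and $(2,2,4,5,7,7,7,8)$ if $j=4$.
\end{theorem}

\begin{proof}
We verify the hypotheses of Lemma~\ref{lem:priv} in two steps.

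\smallskip
\noindent\textit{Step 1.}
Use $(\bphi,\by)$ as coordinates for $\bar g$, and let $\bar R$ be its rotation part.
Give $s_1,s_2,\phi_1,\phi_2,\phi_3,y_1,y_2,y_3$ the weights $1,1,3,3,j,5,5,8$, and count $\varpi$ with weight $2$.
Equation \eqref{eq:cart} becomes
\[
\dot\bphi=\big(I+O(|\bphi|)\big)\Big(\frac{\alpha s_1}{r^3},\frac{\alpha s_2}{r^3},\frac{\kappa-1}{r^2}\Big)\varpi,\qquad
\dot\by=\frac{\beta_*}{r^3}\,\bar R\,(-s_2,s_1,0)\,\varpi.
\]
The terms due to $O(|\bphi|)$ have weight at least $2\min\{j,3\}>\max\{j,3\}$.
The entries $\bar R_{31}$ and $\bar R_{32}$ vanish when $\phi_1=\phi_2=0$, so they equal $-\phi_2$ and $\phi_1$ up to terms of weight greater than $3$.
Thus the control fields contain only monomials of degree at least $-1$, and
\[
\hat X_1=\partial_{s_1}-s_2\sum_{i=1}^5f_i(\bs)Y_i,\qquad \hat X_2=\partial_{s_2}+s_1\sum_{i=1}^5f_i(\bs)Y_i,
\]
where
\begin{gather*}
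(f_1,\ldots,f_5)=\big(\alpha_3s_1,\ \alpha_3s_2,\ \kappa_j|\bs|^{j-2},\ \lambda|\bs|^2s_1,\ \lambda|\bs|^2s_2\big),\\
Y_i=\partial_{\phi_i}\ \ (i\leqslant3),\qquad Y_4=\partial_{y_2}+\phi_1\partial_{y_3},\qquad Y_5=-\partial_{y_1}+\phi_2\partial_{y_3}.
\end{gather*}

\smallskip
\noindent\textit{Step 2.}
Together with $Y_6\coloneqq\partial_{y_3}$, the $Y_i$ span a Lie algebra $\mathfrak n$ whose only nontrivial relations are $[Y_1,Y_4]=[Y_2,Y_5]=Y_6$.
By Euler's identity,
\[
[\hat X_1,\hat X_2]=\sum_{i=1}^5(2+\deg f_i)f_i(\bs)Y_i.
\]
The brackets of length at least $2$ are $\mathfrak n$-valued polynomials in $\bs$, and the bracket of two such fields is computed pointwise in $\bs$.
Their values at $\bs=0$ therefore span a subalgebra $\mathfrak h$ of $\mathfrak n$.

Modulo $Y_6$, bracketing such a field with $\hat X_l$ amounts to differentiating it in $s_l$.
Hence $\mathfrak h$ contains, modulo $Y_6$, all Taylor coefficients of $[\hat X_1,\hat X_2]$ in $\bs$.
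By regularity the $f_i$ are linearly independent, so $\mathfrak h+\R Y_6=\mathfrak n$.
Since $Y_6$ is central, $\mathfrak h$ then contains $[Y_1,Y_4]=Y_6$, and $\mathfrak h=\mathfrak n$.

Thus $\hat X_1,\hat X_2$ are bracket generating at $0$.
Both conclusions follow from Lemma~\ref{lem:priv} and Theorem~\ref{th:bb}, because $\bar g=g$ at $\bs=0$.
\end{proof}

\section{Unequal links and the $N$-link swimmer}\label{sec:N}

Adding links does not remove the obstruction if they are driven by the same bending vector.
In the $N$-link swimmer of \cite[Section~4]{MMSZ}, link $i\geqslant2$ has spherical angles $(\vartheta^{(i)},\varphi^{(i)})$ in the frame of link $1$.

\begin{proposition}\label{prop:N}
{\rm(i)} Let all lengths be positive, and impose $\vartheta^{(i)}=\vartheta$ and $\varphi^{(i)}=\pi-F_i(r)$, where $F_2,\ldots,F_N$ are smooth and odd.
Then the $N$-link swimmer is axially equivariant.
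This includes the case of one active joint, with the others locked straight.

{\rm(ii)} For fixed drag coefficients and $\ell_1$, the $2$-link swimmer is regular for all but finitely many $\ell_2>0$.
\end{proposition}

\begin{proof}
(i) In the frame of link $1$, link $i$ has direction $r^{-1}\sin F_i(r)\,\bs-\cos F_i(r)\,\he_3$.
This is a smooth and equivariant function of $\bs$, so the argument after Definition~\ref{def:swimmer} applies.

(ii) By Cramer's rule, the Taylor coefficients of $\cA$ at $0$ are rational in $\ell_2$, with no poles for $\ell_2>0$.
Those of $\xi$ are polynomials in them.
Hence $\alpha_3$, $\alpha_3\beta_5-\alpha_5\beta_3$, and $\kappa_2^2+\kappa_4^2$ are rational in $\ell_2$.
By Proposition~\ref{prop:equal}, none of them vanishes at $\ell_2=\ell_1$.
\end{proof}

The top speed will depend on whether $\alpha_3$ vanishes, and this can be decided for all lengths. Put
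\[
\rho\coloneqq\frac{C_\perp}{C_\parallel}>1,\qquad \rho_*\coloneqq\frac{23+\sqrt{385}}6.
\]

\begin{theorem}\label{th:design}
For the $2$-link swimmer, $\alpha_3\neq0$ for all lengths if $\rho\leqslant\rho_*$.
If $\rho>\rho_*$, then $\alpha_3=0$ for exactly one ratio $\ell_1/\ell_2$, which depends only on $\rho$.
At this ratio $\beta_3\neq0$, except for at most one value of $\rho$.
\end{theorem}

\begin{proof}
Choose units so that $C_\perp=1$ and the lengths $p=\ell_1$, $q=\ell_2$ satisfy $p+q=1$. Set
\begin{gather*}
\delta=p-q,\qquad \mu=\rho-1,\qquad k=\mu/\rho,\qquad \chi=k(\mu-3)=\rho+4/\rho-5,\\
m_0=3p^2q^2,\qquad m_1=p^3(1+3q),\qquad m_2=q^3(1+3p),\\
w_1=m_1+m_0=p^2(p+3q),\qquad w_2=m_2+m_0=q^2(q+3p).
\end{gather*}
These quantities satisfy
\begin{equation}\label{eq:ids}
\begin{gathered}
w_1+w_2=1,\qquad 4w_1=2+3\delta-\delta^3,\qquad qw_1-pw_2=pq\delta,\\
p^3w_2-q^3w_1=m_0\delta,\qquad w_1w_2=m_0+4p^3q^3=p^2q^2(4-\delta^2).
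\end{gathered}
\end{equation}
In the frame $h$, the links lie in the plane $x_2=0$, in positions that depend only on $r$.
Let $\bc=(c_1,0,c_3)$ be their centroid.
Write $\be\coloneqq\be^{(1)}$ and $\bff\coloneqq-\be^{(2)}$ as $(-\sin\theta_i,0,\cos\theta_i)$ with $i=1,2$, so that $\theta_2=\theta_1+r$ and $\theta_1(0)=0$.
All matrices below act on this plane, and $J$ is the quarter turn with $J\he_1=\he_3$.

\smallskip
\noindent\textit{Step 1: turning.}
If $r\neq0$ is fixed and $\dot\vartheta=1$, the two segments move rigidly with velocity field $\xi(r)$, which is normal to their plane.
The force balance says that $\bc$ is at rest, that is,
\begin{equation}\label{eq:centroid}
\beta=\alpha c_3-\kappa c_1.
\end{equation}
Twelve times the second moment of the segments about $\bc$ is
\[
\Theta=m_1\be\otimes\be+m_2\bff\otimes\bff+m_0(\be\otimes\bff+\bff\otimes\be).
\]
The force densities have torque $\frac1{12}\big((\operatorname{tr}\Theta)I-\Theta\big)(\alpha,0,\kappa)$.
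It cancels the torsional torque, so it is parallel to $\be$.
Since $(\operatorname{tr}\Theta)I-\Theta=(\det\Theta)\Theta^{-1}$, the vector $(\alpha,0,\kappa)$ is parallel to $\Theta\be$.
Therefore $\arctan(\alpha/\kappa)=-\theta_1-\theta_0$, where $\theta_0$ is the angle from $\be$ to $\Theta\be$:
\begin{equation}\label{eq:theta0}
\begin{split}
\theta_0&=\arctan\frac{(m_0+m_2\cos r)\sin r}{m_1+2m_0\cos r+m_2\cos^2r}\\
&=w_2r+\Big(\frac{m_0}2-\frac{w_1w_2(1+w_1)}3\Big)r^3+O(r^5).
\end{split}
\end{equation}

\smallskip
\noindent\textit{Step 2: bending.}
Now let $\dot r=1$ and $\dot\vartheta=0$.
Let $\bF$ and $-\bF$ be the integrals of the force densities on the two links.
Their midpoints $\bx_1,\bx_2$ satisfy
\[
p\bx_1'=(I+\mu\be\otimes\be)\bF,\qquad q\bx_2'=-(I+\mu\bff\otimes\bff)\bF,\qquad \bx_1-\bx_2=\tfrac12(p\be+q\bff).
\]
Put $G\coloneqq I+\mu(q\,\be\otimes\be+p\,\bff\otimes\bff)$ and $\bv\coloneqq p\theta_1'\be+q\theta_2'\bff$.
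Then $G\bF=\frac12pqJ\bv$, and hence
\begin{equation}\label{eq:F}
\bF=\frac{pq}{2\det G}JG\bv,\qquad \bc'=\mu(\be\otimes\be-\bff\otimes\bff)\bF.
\end{equation}
The torque balance, multiplied by $12$, reads
\[
p^3\theta_1'+q^3\theta_2'+\frac{3pq}{\det G}(p\be+q\bff)\cdot G\bv=0.
\]
Here $\det G=\rho+\mu^2pq\sin^2r$, and
\[
\be\cdot G\be=\rho-\mu p\sin^2r,\qquad \bff\cdot G\bff=\rho-\mu q\sin^2r,\qquad \be\cdot G\bff=\rho\cos r.
\]
Multiplying the torque balance by $\rho^{-1}\det G$ gives $\Gamma_1\theta_1'+\Gamma_2\theta_2'=0$, where
\[
\Gamma_1=m_1+m_0\cos r+\chi p^4q\sin^2r,\qquad \Gamma_2=m_2+m_0\cos r+\chi pq^4\sin^2r.
\]
By \eqref{eq:ids},
\[
-\theta_1'=\frac{\Gamma_2}{\Gamma_1+\Gamma_2}=w_2+m_0\Big(\frac{w_2-w_1}2-\chi pq\delta\Big)r^2+O(r^4).
\]
Integrating and subtracting \eqref{eq:theta0}, we obtain
\begin{equation}\label{eq:alpha3}
3\alpha_3=(1+w_1)(w_1w_2-m_0)-\chi pq\,m_0\delta=p^3q^3\big(6+3\delta-\delta^3-3\chi\delta\big).
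\end{equation}

Next, \eqref{eq:F} gives
\[
\bF\cdot\be=-\frac{pq\sin r}{2\det G}(q\theta_2'+\mu p\,\bff\cdot\bv),\qquad
\bF\cdot\bff=\frac{pq\sin r}{2\det G}(p\theta_1'+\mu q\,\be\cdot\bv).
\]
At $r=0$ we have $\theta_1'=-w_2$, $\theta_2'=w_1$, and $\bv=pq\delta\,\he_3$. Thus
\[
c_1'=\mu r(w_2\bF\cdot\be+w_1\bF\cdot\bff)+O(r^4)=-\frac{kpq}2\big(w_1w_2-\mu p^2q^2\delta^2\big)r^2+O(r^4).
\]
Together with $c_1(0)=0$, \eqref{eq:ids}, and \eqref{eq:centroid}, this shows that
\begin{equation}\label{eq:beta3}
\beta_3=\tfrac16kp^3q^3(4-\rho\delta^2)\qquad\text{whenever }\alpha_3=0.
\end{equation}

\smallskip
\noindent\textit{Step 3: zeros.}
By \eqref{eq:alpha3}, $\alpha_3=0$ exactly when $\delta\neq0$ and $\chi=1+2/\delta-\delta^2/3$.
For $-1<\delta<0$ the right-hand side is less than $-1$, whereas $\chi\geqslant-1$.
For $0<\delta<1$ it decreases strictly from $+\infty$ to $8/3$.
So there is a solution, necessarily unique, exactly when $\chi>8/3$.
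For $\rho>1$ this is equivalent to $\rho>\rho_*$.

If $\beta_3$ also vanishes, then $\rho=4/\delta^2$ by \eqref{eq:beta3}, and \eqref{eq:alpha3} gives $6+18\delta-4\delta^3-12/\delta=0$.
The left-hand side is strictly increasing on $(0,1)$, so this happens for at most one $\rho$.
\end{proof}

\section{Optimal control problems}\label{sec:opt}

The \emph{power expended} in a stroke is $\cP=\int_0^{t_f}\mathcal G(\bs)[\dot\bs,\dot\bs]\,\de t$, where $\mathcal G$ is a continuous quadratic form, positive definite near $\bs=0$.
We regard $\mathcal G$ as part of the data of the swimmer.
The viscous dissipation of the $2$-link swimmer has this form, since it vanishes only if both links are at rest and link $1$ does not spin.
So does the Lagrangian in \cite[Section~5]{MMSZ}, which equals $\frac1{24}C_\perp L^3(1+O(r^2))|\dot\bs|^2$.
We impose no bound on the rates when minimising $\cP$.
For strokes of small amplitude, the Cauchy--Schwarz inequality gives
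\begin{equation}\label{eq:power}
\cP\geqslant c\Lambda^2/t_f,\qquad\text{and}\qquad \cP\leqslant C\Lambda^2/t_f\ \text{ if $|\dot\bs|$ is constant.}
\end{equation}

The upper bounds on costs rely on two explicit strokes, a sideways step and a tilt.
The step must be an exact translation, since a residual rotation could bend the path over long times.

\begin{lemma}\label{lem:strokes}
Let $\alpha_3\neq0$ and fix $x\in(0,1)$, on which the constants may depend.
For all small $a,\tau>0$ there are two rate-limited strokes of amplitude $a$, length $O(a)$, and duration $O(a+\tau)$.
Their effects $S$ and $K$ are continuous in $a$ and have the following properties.
\begin{itemize}
\item[(i)] $S$ is the translation by a vector $\bb$ with
\[
b_2=2(1-x^2)a^5\tau\big(\lambda+O(a^2+\tau^2)\big),\qquad b_1,b_3=O(a^5\tau^2).
\]
The duration of this stroke is $2(1+x^{-3})\tau+O(a+\tau^3)$.
\item[(ii)] $K$ is the rotation by an angle $\psi=2\alpha_3a^3\tau(1+O(a^2+\tau^2))$ about a line through $(z_*+O(a^2))\he_3$.
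The unit direction $\bw=\he_1+O(\tau)$ of this line is orthogonal to $\he_3$.
\end{itemize}
\end{lemma}

\begin{proof}
Bend from $0$ to $r$, change $\vartheta$ by $\tau$, and straighten, all at unit rates.
This takes time $2|r|+|\tau|$ and length $|r|(2+|\tau|)$.
By \eqref{eq:normal}, it multiplies $h$ on the right by $W(r,\tau)\coloneqq\exp(\tau\xi(r))$.
A sequence of such moves with $\sum_i\tau_i=0$ is a rate-limited stroke with effect $\prod_iW(r_i,\tau_i)$.
The parities in Proposition~\ref{prop:normal} give
\[
M_1W(r,\tau)M_1=W(-r,-\tau).
\]
With $\Omega\coloneqq(\kappa^2+\alpha^2)^{1/2}$, the rotation part of $W(r,\tau)$ has the unit quaternion
\[
\cos\frac{\tau\Omega}2+\frac{(\alpha,0,\kappa)}\Omega\sin\frac{\tau\Omega}2.
\]

(i) Let $\tau'$ be the small solution of
\begin{equation}\label{eq:tau}
\frac{\alpha(xa)}{\Omega(xa)}\tan\frac{\tau'\Omega(xa)}2=\frac{\alpha(a)}{\Omega(a)}\tan\frac{\tau\Omega(a)}2,
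\end{equation}
so that $\tau'=x^{-3}\tau(1+O(a^2+\tau^2))$. Put
\[
U\coloneqq W(a,\tau)W(xa,-\tau'),\qquad S\coloneqq U\,W(-a,-\tau)W(-xa,\tau')=UM_1UM_1.
\]
Equation \eqref{eq:tau} says that the quaternion of $U$ has no $\he_1$ component, because the cross product in the quaternion product is parallel to $\he_2$.
Conjugation by $M_1$ reverses the $\he_2$ and $\he_3$ components, so it inverts the rotation part of $U$.
Hence $S$ is a translation.

Its vector is the displacement of the pivot, which is $\bb=\int\beta_*(r)\dot\vartheta\,H\he_2\,\de t$ by \eqref{eq:line}.
Along the stroke $H\he_2=\he_2+O(\tau)$, and so $H\he_2\cdot\he_2=1+O(\tau^2)$.
This gives the bounds on $b_1,b_3$, and
\begin{equation}\label{eq:b2}
b_2=2\big(\beta_*(a)\tau-\beta_*(xa)\tau'\big)+O\Big(\tau^3\max_{|r|\leqslant a}|\beta_*|\Big).
\end{equation}
Substituting the expansions of $\beta_*$ and $\tau'$ proves (i).

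(ii) Put $K\coloneqq W(a,\tau)W(-a,-\tau)$.
Both factors fix the point $(\beta(a)/\alpha(a))\he_3$.
The quaternion of $K$ has positive scalar part and vector part
\[
\frac{2\alpha}\Omega\sin\frac{\tau\Omega}2\ \Big(\cos\frac{\tau\Omega}2,\ \frac\kappa\Omega\sin\frac{\tau\Omega}2,\ 0\Big),
\]
with all functions evaluated at $a$. This proves (ii).
\end{proof}

We first consider motion \emph{along a corridor}. Call a stroke \emph{$\varepsilon$-confined} if
\[
|\bs_t|\leqslant\varepsilon,\qquad |R_t\he_3-\he_3|\leqslant\varepsilon,\qquad |\bx_t\times\he_3|\leqslant\varepsilon\qquad\text{for all }t.
\]
For the $2$-link swimmer and small $\varepsilon$ this says, up to a constant factor in $\varepsilon$, that both segments stay within distance $\varepsilon$ of the line $\R\he_3$.
The corridor is only a constraint and does not alter the drag.

Among the $\varepsilon$-confined strokes whose effect is the translation by $d\he_3$, let $T(d,\varepsilon)$ be the infimum of the durations of the rate-limited ones.
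Let $\cP(d,\varepsilon,t_f)$ be the infimum of $\cP$ over those of duration $t_f$.

\begin{theorem}\label{th:corridor}
For every axially equivariant swimmer there are $c,\varepsilon_0>0$ such that, for all $0<\varepsilon\leqslant\varepsilon_0$, $d\neq0$, and $t_f>0$,
\begin{align*}
T(d,\varepsilon)&\geqslant c\Big(|d|^{1/10}+\frac{|d|^{1/2}}{\varepsilon^4}+\frac{|d|}{\varepsilon^6}\Big),\\
\cP(d,\varepsilon,t_f)&\geqslant\frac c{t_f}\Big(|d|^{1/4}+\frac{|d|}{\varepsilon^6}+\frac{d^2}{\varepsilon^{10}}\Big).
\end{align*}
If the swimmer is regular, in particular if it is the $2$-link swimmer with equal links, the reverse inequalities hold with another constant.
\end{theorem}

\begin{proof}
By \eqref{eq:power}, the claims on $\cP$ are equivalent to comparing the least length with
\begin{equation}\label{eq:length}
|d|^{1/8}+|d|^{1/2}\varepsilon^{-3}+|d|\varepsilon^{-5}.
\end{equation}

\noindent\textit{Step 1: lower bounds.}
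We claim that
\begin{equation}\label{eq:tube}
|d|\leqslant C\varepsilon\,\cI_5.
\end{equation}
Since $\Sigma(\bs)=I+O(\varepsilon)$, confinement gives $|\bn-\he_3|\leqslant C\varepsilon$ and $|\by^0\times\he_3|\leqslant C\varepsilon$.
If $\alpha_3\neq0$, then \eqref{eq:tube} follows from $d=\int\dot\by^{z_*}\cdot(\he_3-\bn)\,\de t$.

If $\alpha_3=0$, define $\Phi$ by $(\by^0-\Phi\he_3)\cdot\bn=0$, so that $\Phi$ goes from $0$ to $d$.
The vector $\by^0-\Phi\he_3$ is orthogonal to $\bn$ and its first two components are $O(\varepsilon)$, so it is $O(\varepsilon)$.
Differentiating and using \eqref{eq:line}, we find
\[
(\bn\cdot\he_3)\dot\Phi=(\by^0-\Phi\he_3)\cdot\dot\bn=O\big(\varepsilon|r|^5|\dot\vartheta|\big),
\]
and \eqref{eq:tube} follows again.

Now \eqref{eq:Im}, \eqref{eq:eight}, and \eqref{eq:tube} give
\[
|d|\leqslant C\min\{\Lambda^8,\varepsilon^6\Lambda^2,\varepsilon^5\Lambda\},\qquad
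|d|\leqslant C\min\{t_f^{10},\varepsilon^8t_f^2,\varepsilon^6t_f\},
\]
the second for rate-limited strokes. These are the stated lower bounds.

\smallskip
\noindent\textit{Step 2: an axial stroke.}
Let the swimmer be regular.
Apply Lemma~\ref{lem:strokes} with $x=1/2$, and take an integer $n\geqslant1$ with $n\tau\leqslant a^{-2}$, so that $n\psi=O(a)$.
The commutator $K^nS^nK^{-n}S^{-n}$ is a translation.
By Rodrigues' formula, its third component is
\[
n\big[\sin(n\psi)\,(\bw\times\bb)\cdot\he_3+(\cos(n\psi)-1)b_3\big]=3\alpha_3\lambda n^2\tau^2a^8\big(1+O(a+\tau)\big).
\]
Follow this stroke by its copy with $r$ replaced by $-r$, whose effect is conjugated by $Z_\pi$.
The sideways components cancel, and the total effect is the translation by
\begin{equation}\label{eq:axial}
6\alpha_3\lambda n^2\tau^2a^8\big(1+O(a+\tau)\big)\he_3.
\end{equation}
The duration is $O(n(a+\tau))$ and the length is $O(na)$.

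Between consecutive elementary strokes, $g$ is a product of at most eight factors.
Each is $K^i$ or $S^i$ with $|i|\leqslant n$, possibly conjugated by $Z_\pi$, and so equals $I+O(a)$.
During an elementary stroke, which has length $O(a)$, the motion $g$ changes by a factor $I+O(a)$.
Hence the whole stroke is $C_0a$-confined for some constant $C_0$.

\smallskip
\noindent\textit{Step 3: upper bounds.}
Fix small $\tau_0,\varepsilon_0\in(0,1)$ and put $\eta\coloneqq\varepsilon/C_0$.
Let $a\leqslant\eta$, $\tau\leqslant\tau_0$, $n\tau\leqslant a^{-2}$, and let $n'\geqslant1$ be an integer.
We claim that every $d$ with $0<|d|\leqslant n'n^2\tau^2a^8$ is reached by an $\varepsilon$-confined rate-limited stroke with
\[
\text{duration }O\big(n'n(a+\tau)\big),\qquad\text{length }O(n'na).
\]
Indeed, confinement is invariant under axial translations.
We may therefore repeat the stroke of Step~2, backwards if the sign requires it, $O(n')$ times so as to pass $d$.
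Then we lower the amplitude continuously, with all other parameters fixed.
By \eqref{eq:axial} the displacement tends to $0$, so it equals $d$ for some amplitude.

It remains to choose the parameters.
\begin{itemize}
\item If $|d|\geqslant\eta^4$, take $a=\eta$, $\tau=\tau_0$, $n=\lfloor\eta^{-2}\rfloor$, and $n'\asymp|d|\eta^{-4}$.
The duration is $O(|d|\eta^{-6})$ and the length is $O(|d|\eta^{-5})$.
\item If $\eta^8\leqslant|d|\leqslant\eta^4$, take $a=\eta$, $\tau=\tau_0$, $n=\lfloor|d|^{1/2}\eta^{-4}\rfloor$, and $n'=O(1)$.
The duration is $O(|d|^{1/2}\eta^{-4})$ and the length is $O(|d|^{1/2}\eta^{-3})$.
\item If $|d|\leqslant\eta^8$, take $n=1$ and $n'=O(1)$.
The choice $a=|d|^{1/8}$, $\tau=\tau_0$ gives length $O(|d|^{1/8})$.
The choice $a=\min\{\eta,|d|^{1/10}\}$, $\tau=\tau_0|d|^{1/2}a^{-4}$ gives duration $O(|d|^{1/10}+|d|^{1/2}\eta^{-4})$.
\end{itemize}
These bounds match \eqref{eq:length} and the lower bound on $T$.
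\end{proof}

We now remove the corridor and keep only a \emph{limit on the joint}.
The swimmer may turn as it likes, and may travel sideways. Its \emph{top speed} is
\[
v(a)\coloneqq\limsup_{t_f\to\infty}\ \sup\frac{|\bx_{t_f}|}{t_f},
\]
where the supremum is over the rate-limited strokes of duration $t_f$ and amplitude at most $a$. Let
\[
c_*\coloneqq\max_{0\leqslant x\leqslant1}\frac{x^3-x^5}{1+x^3}=0.1309\ldots
\]

\begin{theorem}\label{th:speed}
{\rm(i)} For every axially equivariant swimmer with $\alpha_3\neq0$,
\[
v(a)=c_*|\lambda|a^5+O(a^{17/3})\qquad\text{as }a\to0.
\]
For the $2$-link swimmer with links of equal length $L$, $|\lambda|=Lk(5-2k)/640$.

{\rm(ii)} If $\rho\leqslant\rho_*$, the $2$-link swimmer has $v(a)=O(a^5)$ for every choice of lengths.
For every $\rho>\rho_*$, with at most one exception, there is exactly one ratio $\ell_1/\ell_2$ for which $v(a)\asymp a^3$ as $a\to0$, and $v(a)=O(a^5)$ for all other ratios.
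\end{theorem}

\begin{proof}
At both ends of a stroke, $\bx$ lies at distance $|z|$ from $\by^z$. So \eqref{eq:line} gives
\begin{equation}\label{eq:dual}
v(a)\leqslant\max_{|r|\leqslant a}|\beta(r)-z\alpha(r)|\qquad\text{for every }z\in\R.
\end{equation}

(i) Choose $z=z_*+(1-c_*)\lambda a^2/\alpha_3$. For $0\leqslant x\leqslant1$,
\[
\beta(xa)-z\alpha(xa)=\lambda a^5(x^5-x^3+c_*x^3)+O(a^7).
\]
The polynomial in parentheses is at most $c_*$, and it is at least $-c_*$ by the definition of $c_*$.
Since $\beta-z\alpha$ is odd, $v(a)\leqslant c_*|\lambda|a^5+O(a^7)$.

Conversely, let $x$ attain the maximum that defines $c_*$, and repeat the stroke of Lemma~\ref{lem:strokes}(i) with $\tau=a^{1/3}$.
Its effect is a translation, so
\[
v(a)\geqslant\frac{2(1-x^2)a^5\tau\big(|\lambda|-O(a^{2/3})\big)}{2(1+x^{-3})\tau+O(a)}=c_*|\lambda|a^5-O(a^{17/3}).
\]
The value of $\lambda$ for equal links is given in \eqref{eq:constants}.

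(ii) By (i) and Theorem~\ref{th:design}, it suffices to prove that $v(a)\asymp a^3$ when $\alpha_3=0\neq\beta_3$.
The upper bound is \eqref{eq:dual} with $z=0$.
For the lower bound we use the stroke $S$ again, with $x=1/2$.
The proof that $S$ is a translation satisfying \eqref{eq:b2} used only \eqref{eq:tau} and $\tau'=O(\tau)$, and now $\beta_*=\beta$.

If $\alpha\equiv0$, take $\tau'=0$. Then $b_2=2\beta_3a^3\tau(1+O(a^2+\tau^2))$.
Otherwise the analytic function $\alpha$ vanishes at $0$ to a finite order $m\geqslant5$.
Then \eqref{eq:tau} gives $\tau'=2^m\tau(1+O(a^2+\tau^2))$, and
\[
b_2=2\beta_3(1-2^{m-3})a^3\tau\big(1+O(a^2+\tau^2)\big).
\]
In both cases, repeating $S$ with a small fixed $\tau$ yields $v(a)\geqslant ca^3$.
\end{proof}

\begin{remark}
For equal links, working near a bent shape $r_1\in(0,\pi)$ does not restore the quadratic law either.
By \eqref{eq:normal}, the point $h(z_1,0,z_3)$ has speed $|\beta+\kappa z_1-\alpha z_3|\,|\dot\vartheta|$.
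By \eqref{eq:explicit}, $\alpha/\kappa=\frac14\tan^3(r/2)$ has nonzero derivative at $r_1$.
We can therefore choose $z_1,z_3$ so that $\beta+\kappa z_1-\alpha z_3=O((r-r_1)^2)$.
For small $a$, a shape curve of length $\Lambda$ with $|r-r_1|\leqslant a$ then moves the hinge by at most $C(1+a^2\Lambda)$, where $C$ depends on $r_1$.
Purcell's swimmer, repeating a loop of size $a$, covers a distance of order $a\Lambda$ \cite{BKS,GMZ}.
\end{remark}

\section{Conclusions and outlook}\label{sec:concl}

The reduction from three links to two achieved in \cite{MMSZ} preserves controllability, but it raises the order of axial motion near the straight shape from $2$ to $8$.
By Theorems~\ref{th:eight} and~\ref{th:corridor}, no change of the drag law, of the lengths, or of the number of links improves this order or the corridor exponents, as long as the swimmer remains axially equivariant.
The $2$-link swimmer with equal links attains all of these exponents, so in this sense it is optimal in its class.
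Design matters for the top speed, whose exponent can drop from $5$ to $3$ when the drag ratio exceeds $\rho_*$.

Some questions remain open.
Theorem~\ref{th:corridor} identifies the orders of the costs, but not the optimal constants.
The lower bounds apply to the full Stokes equations whenever these define a smooth one-form satisfying \eqref{eq:equiv}, but we have verified regularity only within Resistive Force Theory.
Finally, a faster swimmer with two controls must break the symmetry \eqref{eq:equiv} if it is to beat the corridor exponents, for example through a flattened or a helical link.
It would be useful to know how much asymmetry is needed at a given width $\varepsilon$.

\end{document}
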